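\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\mode}{\Gamma_{\mathrm{mode}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof that the Mode and Modal Interval\\ Are Not Indirectly Elicitable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical functional that no loss function elicits can often be computed from a vector of reports that is elicitable.
Dearborn and Frongillo showed that for the mode, and for the modal interval, no identifiable vector of finite dimension will do.
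We give a short proof, based on the fact that a uniformly small function can have slope one at a point.
The proof needs only small perturbations of a single Gaussian.
It therefore also covers densities with a unique local maximum, a case those authors left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A loss function \emph{elicits} a statistical functional if reporting the true value of the functional is the only way to minimize expected loss.
Such losses are the basis for comparing point forecasts \citep{gneiting}.
When none exists, one may try to elicit a vector from which the functional can be computed, as the variance is computed from two moments.
The least dimension needed is called the elicitation complexity \citep{lambert,fk}.
To exclude vectors that encode the whole distribution in one number, one usually asks that the vector be identifiable, that is, characterized by moment equations.

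\citet{heinrich} proved that the mode is not elicitable.
\citet{df} proved that its identifiable elicitation complexity is infinite, both for smooth bounded densities and for finite Gaussian mixtures, and deduced the same for the modal interval.
They start from a density with many separated peaks and reweight the peaks, preserving the moment equations, until a different one is tallest.
The change must be large enough to move the mode, small enough to keep the weights nonnegative, and free of ties.
This leads to a case analysis on signs and, for Gaussians, to a series of estimates on the overlap between peaks.
They ask what happens for densities with a unique local maximum.
On that class, \citet{hf} later showed that the mode itself is neither elicitable nor identifiable, without treating indirect elicitation.

We prove the results of Dearborn and Frongillo by tilting one peak.
To move the mode of the standard Gaussian, it is enough to give the density a nonzero slope at the origin.
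The change can then be as small as we like, so positivity and uniqueness of the mode are automatic, and there are no peak heights to compare.
The densities we construct are strictly log-concave, so the same proof answers the question about unique local maxima, to our knowledge for the first time.

Several ingredients are borrowed.
The plan of finding two distributions with the same intermediate report and different modes is that of \citet{df}, following \citet{fk}.
Passing to a limit under the integral of an identification function is the key step of \citet[Theorem~6]{hf}.
Perturbations of the form $p(1+th)$ are standard in semiparametric statistics \citep[Chapter~25]{vdv}.
The use of finite-dimensional convexity to turn approximate solutions of linear equations into exact ones is classical \citep{yamabe}, as is its use to match moments by finite mixtures; see \citet{richter} and, for Gaussian mixtures, \citet{didio}.
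None of these results is assumed below.

\section{Setting}\label{sec:setting}

We use the definitions of \citet{df}.
Let $\CC$ be a class of distributions on $\R$, which we identify with their densities.
A \emph{property} is a function on $\CC$.

\begin{definition}[Elicitation and Identification]
A property $\hat\Gamma:\CC\to\mathcal R\subseteq\R^k$ is \emph{elicitable} if there is a loss $L:\mathcal R\times\R\to\R$ such that $\hat\Gamma(p)$ is the unique minimizer of $r\mapsto E_pL(r,Y)$ for each $p\in\CC$.
It is \emph{identifiable} if there is a function $V:\mathcal R\times\R\to\R^k$ such that, for all $p\in\CC$ and $r\in\mathcal R$,
\[
\hat\Gamma(p)=r\iff E_pV(r,Y)=0 .
\]
\end{definition}

\begin{definition}[Complexity]
A property $\Gamma$ is \emph{$k$-identifiable} on $\CC$ if $\Gamma=f\circ\hat\Gamma$ for some function $f$ and some identifiable $\hat\Gamma$ with values in $\R^k$.
Its \emph{identification complexity} is the least such $k$.
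Its \emph{identifiable elicitation complexity} is the least $k$ for which $\hat\Gamma$ can also be taken elicitable.
Each is infinite if no such $k$ exists.
\end{definition}

\noindent
If the first complexity is infinite then so is the second, so we will not need loss functions again.
We assume no regularity of $f$, $\hat\Gamma$ or $V$, beyond the existence of an expectation that is asserted to be zero.

For $\varepsilon>0$, a \emph{modal interval} is an interval $[x-\varepsilon,x+\varepsilon]$ of greatest probability.
When it is unique, its center is the \emph{modal midpoint} $\Gamma_\varepsilon(p)$.
The mode $\mode(p)$ is defined in general as a limit of such centers as $\varepsilon\to0$.
For every density at which we evaluate it, it is simply the unique global maximizer of $p$.

Let $\PP$ be the class of smooth bounded densities with a unique mode, and let $\QQ\subset\PP$ consist of those that are finite mixtures of Gaussians.
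Let $\LL$ be the class of smooth positive densities with $(\log p)''<0$ everywhere.
A density on $\R$ cannot be monotone, so each $p\in\LL$ has exactly one critical point, which is its mode.
In particular $\LL\subset\PP$.
The standard Gaussian density $\phi$ lies in $\QQ\cap\LL$.
Integrals without limits are over $\R$.

\section{Impossibility}\label{sec:impossibility}

Let $\hat\Gamma$ be an $\R^k$-valued property, identified by $V$ on a class containing $\phi$.
Put
\[
r=\hat\Gamma(\phi),\qquad u(y)=V(r,y)\,\phi(y).
\]
Then $u:\R\to\R^k$ is integrable and $\int u=0$.
We look for a second density with report $r$ whose mode is not $0$.

\begin{lemma}\label{lem:tilt}
Let $h:\R\to\R$ be smooth, with $h,h',h''$ bounded and $\int uh=0$.
For small $t>0$, the density $p\propto\phi\,(1+th)$ lies in $\LL$ and satisfies $E_pV(r,Y)=0$.
If $h'(0)\ne0$, then $\mode(p)\ne0$.
\end{lemma}

\begin{proof}
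For small $t$ we have $1+th>0$ and $(\log p)''=-1+O(t)$ uniformly on $\R$, so $p\in\LL$.
The vector $E_pV(r,Y)$ is a multiple of $\int u+t\int uh=0$.
Since $\phi'(0)=0$, the slope $p'(0)$ is a positive multiple of $h'(0)$.
\end{proof}

It remains to solve $Th=(0,1)$, where $T$ is the linear map
\[
Th=\Bigl(\int uh,\ h'(0)\Bigr)\in\R^k\times\R .
\]
The case $\CC=\PP$ of the next result is Theorem~1 of \citet{df}.

\begin{theorem}\label{thm:smooth}
The mode has infinite identification complexity, and hence infinite identifiable elicitation complexity, on every class $\CC$ with $\LL\subseteq\CC\subseteq\PP$.
\end{theorem}

\begin{proof}
Suppose $\mode=f\circ\hat\Gamma$ on $\CC$, with $\hat\Gamma$ as above.
The functions $h_n(y)=\sin(ny)/n$ tend to $0$ uniformly and have $h_n'(0)=1$, so $Th_n\to(0,1)$.
The span of the vectors $Th_n$ is closed, as is every subspace of $\R^{k+1}$.
Hence $Th=(0,1)$ for some finite linear combination $h$ of the $h_n$.
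Lemma~\ref{lem:tilt} gives $p\in\LL$ with $\hat\Gamma(p)=r$ and $\mode(p)\neq0$.
But $\mode(p)=f(r)=\mode(\phi)=0$.
\end{proof}

For $p$ to be a Gaussian mixture, we build $h$ from Gaussians in place of sines.
The coefficients must now be nonnegative, and averaging over translations shows that this costs nothing.
The case $\CC=\QQ$ below is Theorem~2 of \citet{df}.

\begin{theorem}\label{thm:gauss}
The conclusion of Theorem~\ref{thm:smooth} holds on every class $\CC$ with $\QQ\cap\LL\subseteq\CC\subseteq\PP$.
\end{theorem}

\begin{proof}
Suppose again that $\mode=f\circ\hat\Gamma$.
Let $G$ be the cone of finite nonnegative combinations of Gaussian densities.
We claim that the convex cone $T(G)$ equals its linear span $S$.
If not, the separating hyperplane theorem gives a nonzero linear functional $\ell$ on $S$ with $\ell\ge0$ on $T(G)$.
Take $g\in G$ and write $g_x=g(\cdot-x)\in G$.
The map $x\mapsto Tg_x$ is continuous and integrable, and by Fubini's theorem
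\begin{equation}\label{eq:average}
\int Tg_x\,dx=\Bigl(\int u\cdot\int g,\ \int g'\Bigr)=0 .
\end{equation}
The nonnegative function $x\mapsto\ell(Tg_x)$ must therefore vanish, and in particular $\ell(Tg)=0$.
As $g$ was arbitrary, $\ell=0$ on $S$.
This contradiction proves the claim.

The functions $h_n(y)=\phi(ny-1)/(n\phi(1))$ lie in $G$, tend to $0$ uniformly, and have $h_n'(0)=1$.
So $Th_n\to(0,1)$, and since $T(G)=S$ is closed, $Th=(0,1)$ for some $h\in G$.
A product of two Gaussian densities is a positive multiple of a Gaussian density, so the density $p\propto\phi+t\phi h$ of Lemma~\ref{lem:tilt} lies in $\QQ\cap\LL$.
It has the same report as $\phi$ and a different mode, a contradiction.
\end{proof}

\section{Implications for the Modal Interval}\label{sec:interval}

The modal midpoint also satisfies a first-order condition, and we need only use that condition in place of $p'(0)=0$.
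For $p\in\LL$, the probability of $[x-\varepsilon,x+\varepsilon]$ is positive and tends to $0$ as $|x|\to\infty$.
It thus has a maximizer, which solves
\begin{equation}\label{eq:foc}
p(x+\varepsilon)=p(x-\varepsilon).
\end{equation}
The solution is unique, because $\log p(x+\varepsilon)-\log p(x-\varepsilon)$ is strictly decreasing.
Hence $\LL$ is contained in the class $\PP_\varepsilon$ of densities in $\PP$ with a unique modal midpoint, and $\Gamma_\varepsilon(\phi)=0$.
The case $\CC=\PP_\varepsilon$ below is Corollary~1 of \citet{df}.

\begin{corollary}\label{cor:interval}
For each $\varepsilon>0$, the modal midpoint $\Gamma_\varepsilon$ has infinite identification complexity, and hence infinite identifiable elicitation complexity, on every class $\CC$ with $\QQ\cap\LL\subseteq\CC\subseteq\PP_\varepsilon$.
\end{corollary}

\begin{proof}
Suppose $\Gamma_\varepsilon=f\circ\hat\Gamma$, and replace the last coordinate of $Th$ by $h(\varepsilon)-h(-\varepsilon)$.
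The last coordinate of the integral in \eqref{eq:average} becomes $\int g-\int g=0$, so $T(G)$ is still a subspace.
For $h_n(y)=e^{-n(y-\varepsilon)^2}$, dominated convergence gives $Th_n\to(0,1)$, so $Th=(0,1)$ for some $h\in G$.
The density $p\in\QQ\cap\LL$ of Lemma~\ref{lem:tilt} has the same report as $\phi$.
But $p(\varepsilon)\ne p(-\varepsilon)$, so $\Gamma_\varepsilon(p)\ne0$ by \eqref{eq:foc}, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

Taking $\CC$ to be the densities in $\PP$ with a unique local maximum answers the question of \citet[Section~5]{df} mentioned in the introduction.
The obstruction is thus present even when the mode has no second peak to jump to.
It comes from the first-order conditions, which evaluate the density or its derivative at points, whereas a moment equation integrates the density against a function.
Smoothing the density with a Gaussian kernel turns the first-order condition into such an integral.
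The maximizer of the smoothed density is indeed identifiable under suitable unimodality assumptions \citep{dps}.

The mixtures in Theorem~\ref{thm:gauss} have components of different variances.
Dearborn and Frongillo remark that their construction needs only one variance.
This refinement is not part of their theorem and does not follow from our local argument, so we add a brief proof in Appendix~\ref{app:fixed}.
Their questions on weakly identifiable properties and on convex losses are not addressed here.

\appendix
\section{Mixtures with a Common Variance}\label{app:fixed}

Nothing above depends on this appendix.
We follow the reweighting idea of \citet{df}, with a compactness argument in place of their explicit estimates.

\begin{proposition}
For each $\sigma>0$, the mode has infinite identification complexity on the class of mixtures in $\QQ$ whose components all have variance $\sigma^2$.
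\end{proposition}

\begin{proof}
Rescale so that $\sigma=1$.
For positive weights $v=(v_0,\dots,v_{k+1})$, let $q_n[v](y)=\sum_iv_i\phi(y-in)$.
We omit normalizing constants, which affect neither modes nor moment equations.

First suppose that $v^n\to v$, and that $v$ has a unique largest entry $v_j$.
If $in$ is a center nearest to $y$, then $q_n[v^n](y)=v_i\phi(y-in)+o(1)$ uniformly in $y$, and likewise for second derivatives.
So for large $n$, the function $q_n[v^n]$ attains its maximum only in $[jn-\frac12,jn+\frac12]$, and is strictly concave there.
Its mode is then unique and within $\frac12$ of $jn$.

Now suppose $\mode=f\circ\hat\Gamma$, with $\hat\Gamma$ identified by an $\R^k$-valued $V$, and fix $3>w_0>\dots>w_{k+1}>2$.
For large $n$, the mixture $q_n[w]$ has a unique mode, within $\frac12$ of $0$; let $r_n$ be its report.
The $k$ equations
\[
\sum_{i=1}^{k+1}a_i\int V(r_n,y)\,\phi(y-in)\,dy=0
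\]
have a solution $a^n$ with $\max_ia^n_i=\max_i|a^n_i|=1$.
Set $a^n_0=0$ and pass to a subsequence along which $a^n\to a$.
Choose $s\in(1,2)$ so that $w+sa$ has distinct entries; each pair of indices excludes at most one $s$.
The largest entry exceeds $3$, so its index $j$ is not $0$.
The weights $w+sa^n$ are positive, and for large $n$ the mixture $q_n[w+sa^n]$ has a unique mode, within $\frac12$ of $jn$.
Its report is also $r_n$, a contradiction.
\end{proof}

\end{document}
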